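# A VARIABLE-METRIC INTERIOR-POINT METHOD FOR CONVEX OBJECTIVES AND CONIC CONSTRAINTS: SPECTRAL COMPLEXITY BOUNDS WITHOUT SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a primal-dual interior-point method needs when the Hessian of the Lagrangian is replaced by a matrix built from first-order information. We consider a convex objective with subgradients of at most linear growth, conic constraints with barrier parameter $\nu$, a centered starting point within distance $R$ of a solution, and exact arithmetic. Suppose that the curvature of the objective is at most $\lambda$ along some subspace of codimension $k$. In the other directions it may be nonsmooth. Without knowing the subspace, $k$, or $\lambda$, our deterministic method certifies accuracy $\epsilon$ in $O(1+\sqrt\nu+k+R\sqrt{\lambda/\epsilon})$ iterations, up to one logarithmic factor. An iteration uses at most two evaluations, one factorization, and one rank-one change of the matrix. The dependence on the curvature spectrum is optimal among deterministic first-order methods, up to that factor. Without constraints, the method minimizes any such function of $n$ variables with $O(n\mathcal L)$ evaluations and $O(n^3\mathcal L^2)$ arithmetic operations, where $\mathcal L$ is logarithmic in $n$ and in the inverse relative accuracy.

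**Key words.** interior-point methods, primal-dual, variable metric, inexact Hessians, cutting planes, worst-case complexity

## 1. Introduction

Interior-point codes often have to work without second derivatives. Silva, Ulbrich, Ulbrich, and Vicente [18] asked how little Hessian information the primal-dual filter method of [19] needs. They proved, under regularity assumptions, that global convergence survives if the approximation is accurate along a single vector, the gradient of the Lagrangian. They suggested enforcing this within a quasi-Newton update. Their analysis does not say how many iterations such an approximation costs.

In this paper we study that cost for convex objectives and conic constraints. We keep two ideas from [18, 19]: the step is split into a normal and a tangential component, and the matrix is checked along only one direction per iteration. The update and the globalization are different.

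The natural benchmark is the conjugate gradient method. Consider a convex quadratic with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, set $\lambda_{n+1}=0$, and start at distance $R$ from a minimizer. Conjugate gradients reach accuracy $\epsilon$ in $O(1+S_\epsilon)$ iterations, where

$$S_\epsilon=\min_{0\le k\le n}\Big\{k+R\sqrt{\lambda_{k+1}/\epsilon}\Big\}.\tag{1.1}$$

Each outlying large eigenvalue thus costs one iteration (see [2]). The argument uses polynomials in a fixed matrix, so it does not apply when the Hessian varies or a barrier is present.

We define numbers $\lambda_j$ for every convex function, smooth or not, and give a method that needs $O(1+\sqrt\nu+S_\epsilon)$ iterations up to one logarithmic factor (Theorem 4.1 and Corollary 5.1). We assume a centered starting point and subgradients of at most linear growth. For every spectrum, the term $S_\epsilon$ is necessary for deterministic first-order methods (Theorem 5.3). Since $S_\epsilon\le n$, the iteration count is polynomial in $n$, $\nu$, and the logarithm of the inverse relative accuracy. No self-concordance of the objective is required.

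For interior-point methods on general convex problems, Hinder and Ye [7] and Hamad and Hinder [6] obtain bounds of order $\epsilon^{-2/3}$, up to logarithms. They use Hessians and assume Lipschitz first and second derivatives, but they allow general nonlinear constraints. Zhang and Lan [22] attain order $\epsilon^{-1/2}$ with gradients, solving a constrained subproblem at each iteration. Their bound depends on the largest curvature. Vladu [21] gives a quasi-Newton interior-point method that uses roughly $\sqrt{n\nu}$ gradients of a strongly self-concordant barrier. In the unconstrained case, accelerated quasi-Newton methods [9, 13] and subspace methods [12] improve on the accelerated gradient bound for quadratics or under Hessian continuity. Bubeck and Lee [3] combine first-order methods with cutting-plane centers.

The case $k=n$ is of separate interest. Vaidya's method [20] uses $O(n\mathcal L)$ evaluations, and each of its iterations costs as much as a matrix inversion. The total work was reduced to nearly $n^3$ in [11], and to $O(n^3\mathcal L)$ in [8], by randomized maintenance of leverage scores. Corollary 5.2 gives $O(n^3\mathcal L^2)$ deterministically, using only rank-one updates. We know of no earlier deterministic method with both of these evaluation and operation counts.

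Several ingredients are classical. The lower model and the averaging come from estimate sequences [15], and null steps with aggregation from bundle methods [10]. Stretching the metric along a difference of subgradients is the idea of Shor's $r$-algorithm [17]. The ratio test resembles that of dual active-set methods [5]. Balancing added against dropped cuts, together with a determinant bound, follows Atkinson and Vaidya [1]. The new element is a rule for undoing rank-one corrections. A correction is removed just when it would invalidate the lower bound, and its removal more than repays the cost of its insertion.

Section 2 sets up the framework and estimates the steps. Section 3 states the method, and Section 4 proves the complexity bound. Section 5 contains consequences and the lower bound.

## 2. Interior-point framework

We consider

$$\min f(x)\quad\text{s.t.}\quad s(x)\stackrel{\rm def}{=}b-Jx\in\mathcal K,\tag{2.1}$$

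where $x\in\mathbb R^n$ and $\mathcal K$ is a closed, pointed, convex cone with nonempty interior. Let $\mathcal X$ be the feasible set and $\mathcal X^\circ=\{x:s(x)\in\operatorname{int}\mathcal K\}$. The function $f:\mathcal X\to\mathbb R$ is convex. An *evaluation* at $x\in\mathcal X^\circ$ returns $f(x)$ and one subgradient. Linear equations can be handled by restriction to their solution space.

We write $x^*$ for a minimizer, $f^*=f(x^*)$, and $x_0$ for the starting point. A bound $R>0$ with $\|x_0-x^*\|\le R$ is given.

### 2.1. Barrier and centrality

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for the dual cone $\mathcal K^*$. For $m$ linear inequalities, $F(z)=-\sum_i\ln z_i$ and $\nu=m$. If there are no constraints, we set $\nu=0$ and omit all terms involving $z$.

Let $\|\cdot\|_z$ be the norm induced by $\nabla^2F(z)$ and $\|\cdot\|_z^*$ its dual. For $s\in\operatorname{int}\mathcal K$, define

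$$D(z,s)=F(z)+z^Ts-\min_{z'}\{F(z')+z'^Ts\}\ \ge 0 .$$

We use the following standard facts [15, Chapter 5], [16], valid for $z\in\operatorname{int}\mathcal K^*$.

- **(B1)** $\|\nabla F(z)\|_z^*=\|z\|_z=\sqrt\nu$ and $z^T\nabla F(z)=-\nu$.
- **(B2)** If $\|\delta\|_z\le1/2$, then $z+\delta\in\operatorname{int}\mathcal K^*$ and $F(z+\delta)\le F(z)+\nabla F(z)^T\delta+\|\delta\|_z^2$.
- **(B3)** If $\zeta=\|s+\nabla F(z)\|_z^*\le1/2$, then $s\in\operatorname{int}\mathcal K$ and $D(z,s)\le\zeta^2$.

For linear inequalities, $\zeta$ is the usual centrality measure $\|Zs-e\|$. The method has one step parameter $\tau$, and we fix

$$0<\tau\le\frac1{3\max\{1,\sqrt\nu\}},\qquad \sigma=\frac1{\tau R^2},\qquad\beta=\frac1{12}.\tag{2.2}$$

**LEMMA 2.1.** *If $\|s(y)+\nabla F(z)\|_z^*\le2\beta$, then $y\in\mathcal X^\circ$ and $D(z,(1-\tau)s(y))\le1/4$.*

*Proof.* By (B1), $\|(1-\tau)s(y)+\nabla F(z)\|_z^*\le2\beta+\tau\sqrt\nu\le1/2$. Now apply (B3). □

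### 2.2. The curvature spectrum

For $0\le k\le n$, let $\lambda_{k+1}(f)$ be the least $\lambda\ge0$ for which some orthogonal projector $\Pi$ of rank $n-k$ satisfies

$$\|\Pi(g-g')\|^2\le\lambda\,(g-g')^T(x-x')\tag{2.3}$$

for all $x,x'\in\mathcal X^\circ$, $g\in\partial f(x)$, and $g'\in\partial f(x')$. If there is no such $\lambda$, the value is $\infty$. Otherwise the least value exists, because the projectors form a compact set. Note that $\lambda_{n+1}(f)=0$. We define $S_\epsilon(f)$ by (1.1) with these numbers.

Two examples explain the definition.

First, suppose that $f$ is $C^2$ and $u^T\nabla^2f(x)u\le\lambda\|u\|^2$ for all $x\in\mathcal X^\circ$ and all $u$ in the range of $\Pi$. Let $B$ be the mean Hessian on $[x',x]$ and $u=\Pi(g-g')$. The Cauchy–Schwarz inequality gives

$$\|u\|^4=(u^TB(x-x'))^2\le\lambda\|u\|^2(g-g')^T(x-x'),$$

so (2.3) holds. For a quadratic, the $\lambda_j(f)$ are the eigenvalues of the Hessian, by the Courant–Fischer theorem.

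Second, let $f(x)=f_0(x)+f_1(Ux)$. Here $f_0$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, $U$ has rank $k$, and $f_1$ is any finite convex function. Projecting onto $\ker U$ shows that $\lambda_{k+1}(f)\le L$.

### 2.3. The model and the potential

The method maintains:

- a primal-dual pair $x\in\mathcal X^\circ$, $z\in\operatorname{int}\mathcal K^*$;
- a weight $A>0$ and a center $v\in\mathbb R^n$;
- an affine function $C$ and a finite list $\mathcal P$ of affine functions.

These define a quadratic model and its Hessian,

$$\Phi(u)=\frac\sigma2\|u-x_0\|^2-\tau z^Ts(u)+C(u)+\frac12\sum_{P\in\mathcal P}P(u)^2,$$

$$H=\sigma I+\sum_{P\in\mathcal P}\nabla P\,\nabla P^T .$$

The following invariants will hold throughout.

- **(I1)** $v$ minimizes $\Phi$.
- **(I2)** $|P(v)|\le1$ for all $P\in\mathcal P$.
- **(I3)** $C(u)+\sum_{P\in\mathcal P}|P(u)|\le Af(u)$ for all $u\in\mathcal X$.

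The squares $P(x^*)^2$ may be very large. Nevertheless, (I2) makes the minimum of the model a source of lower bounds.

**LEMMA 2.2.** *Under (I1)–(I3),*

$$\Phi(v)+\frac\sigma2\|v-x^*\|^2\le\frac1{2\tau}+Af^*.\tag{2.4}$$

*In particular, $\underline f\stackrel{\rm def}{=}(\Phi(v)-\frac1{2\tau})/A\le f^*$.*

*Proof.* Replace each term $\frac12P(u)^2$ of $\Phi$ by its tangent at $v$, which is $P(v)P(u)-\frac12P(v)^2$. The resulting quadratic has Hessian $\sigma I$, minimizer $v$, and minimum $\Phi(v)$. Its value at $x^*$ is therefore the left-hand side of (2.4). By (I2), each tangent is at most $|P(x^*)|$ at $x^*$. Now use (I3), $z^Ts(x^*)\ge0$, and $\sigma R^2=1/\tau$. □

We measure progress by the increase of the potential

$$\Theta=\Phi(v)-Af(x)-D\big(z,(1-\tau)s(x)\big).$$

### 2.4. Step computation

The centrality residual of the trial point $x+\tau(u-x)$ is

$$r(u)=(1-\tau)s(x)+\tau s(u)+\nabla F(z).$$

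The *normal step* $d^n=(\Delta v^n,\Delta z^n)$ and, for a vector $g$, the *tangential step* $d^t(g)=(\Delta v^t,\Delta z^t)$ solve

$$Wd^n=\begin{pmatrix}0\\ r(v)\end{pmatrix},\qquad Wd^t(g)=\begin{pmatrix}-g\\0\end{pmatrix},\qquad W=\begin{pmatrix}H&\tau J^T\\ \tau J&-\nabla^2F(z)\end{pmatrix}.\tag{2.5}$$

The matrix $W$ is nonsingular because $H$ and $\nabla^2F(z)$ are positive definite. We write

$$\bar v=v+\Delta v^n,\qquad |(\Delta v,\Delta z)|^2=\|\Delta v\|_H^2+\|\Delta z\|_z^2 .$$

Eliminating $\Delta z^t$ from (2.5) gives

$$|d^t(g)|^2=-g^T\Delta v^t=g^T\big(H+\tau^2J^T\nabla^2F(z)^{-1}J\big)^{-1}g\le\|g\|_{H^{-1}}^2.\tag{2.6}$$

The second block row gives, for every scalar $\alpha$,

$$r(\bar v+\alpha\Delta v^t)=-\nabla^2F(z)(\Delta z^n+\alpha\Delta z^t).\tag{2.7}$$

### 2.5. Step length and removal of corrections

A *dual step* leaves $x$ unchanged. It is specified by a direction $d=(\Delta v,\Delta z)$, a weight $a\ge0$, and an affine minorant $\ell$ of $f$ on $\mathcal X$, such that

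$$H\Delta v+\tau J^T\Delta z+a\nabla\ell=0,\qquad |d|\le1/2.\tag{2.8}$$

Let $t$ be the largest number in $[0,1]$ with $|P(v+t\Delta v)|\le1$ for all $P\in\mathcal P$. Set

$$(v,z):=(v,z)+td,\qquad C:=C+ta\ell,\qquad A:=A+ta .$$

If $t<1$, the step is *blocked*, and some $P\in\mathcal P$ has $|P(v)|=1$ at the new center. We then *retire* one such $P$: we delete it from $\mathcal P$ and add the affine function $P(v)P(\cdot)$ to $C$. This subtracts $\nabla P\nabla P^T$ from $H$.

We use two kinds of dual steps, both of which satisfy the equation in (2.8). A *centering step* has $a=0$ and $d=\alpha d^n$. A *deposit of $\ell$ with weight $a$* has $d=a\,d^t(\nabla\ell)$.

### 2.6. Step estimates

**LEMMA 2.3.** *A dual step preserves (I1)–(I3) and $z\in\operatorname{int}\mathcal K^*$. It increases $\Theta$ by at least $tG-t^2|d|^2$, and by a further $1/2$ if it is blocked. Here, with all quantities taken before the step,*

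$$G=\alpha|d^n|^2\ \text{ for a centering step},\qquad G=a\big(\ell(\bar v)-f(x)\big)\ \text{ for a deposit}.$$

*Proof.* Consider the update before any retirement. It adds to $\Phi$ the affine function $t[a\ell(u)-\tau\Delta z^Ts(u)]$, whose gradient is $-tH\Delta v$ by (2.8). So the minimizer moves to $v+t\Delta v$, and the minimum changes by

$$t\big[a\ell(v)-\tau\Delta z^Ts(v)\big]-\tfrac12t^2\|\Delta v\|_H^2 .$$

This proves (I1). The choice of $t$ gives (I2), and $\ell\le f$ gives (I3). By (B2), $z$ remains interior and $D$ increases by at most

$$t\,\Delta z^T\big[\nabla F(z)+(1-\tau)s(x)\big]+t^2\|\Delta z\|_z^2 .$$

Hence $\Theta$ increases by at least $tG-t^2|d|^2$, with

$$G=a(\ell(v)-f(x))-\Delta z^Tr(v).$$

The two block rows of (2.5) give $-(\Delta z^n)^Tr(v)=|d^n|^2$. The symmetry of $W$ gives $-(\Delta z^t)^Tr(v)=g^T\Delta v^n$. These identities yield the two formulas for $G$.

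Finally, let $v$ be the new center and let $P$ be retired. This adds $P(v)P(u)-\frac12P(u)^2$ to $\Phi$. The added function has zero gradient and value $1/2$ at $v$. The new model is still strictly convex, so (I1) is kept and $\Theta$ increases by $1/2$. Invariant (I3) is kept because $P(v)P(u)\le|P(u)|$. □

## 3. The variable-metric interior-point method

When the normal step is short, the method evaluates $f$ at two points that differ by a multiple of the tangential step. If this gives neither enough descent nor a useful cut, and the weight $A$ cannot be raised cheaply, then $H$ underestimates the curvature along that step. The method then corrects $H$ along the difference of the two subgradients.

**ALGORITHM 3.1.** The input is $(x_0,z_0)$, $R$, $\epsilon$, and $\tau$ satisfying (2.2). If an evaluation ever returns a zero subgradient, stop and return that point.

**0. Initialization.** Evaluate $f(x_0)$ and $g_0\in\partial f(x_0)$. Set $(x,z)=(x_0,z_0)$, $\mathcal P=\emptyset$, and

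$$A=\frac1{R\|g_0\|},\qquad C(u)=A\big[f(x_0)+g_0^T(u-x_0)\big],\qquad v=x_0-\frac{Ag_0+\tau J^Tz_0}{\sigma}.$$

**1. Termination.** If $f(x)-\underline f\le\epsilon$, return $x$.

**2. Centering.** Compute $d^n$. If $|d^n|>\beta$, take a centering step with $\alpha=\beta/(2|d^n|)$ and go to step 1.

**3. Evaluations.** Set $y=x+\tau(\bar v-x)$. Evaluate $f(y)$ and $g\in\partial f(y)$, and let $\ell(u)=f(y)+g^T(u-y)$. Compute $d^t(g)$ and set

$$\omega=|d^t(g)|,\qquad h=(\beta/\omega)\Delta v^t,\qquad y^+=y+\tau h .$$

Evaluate $f(y^+)$ and $g^+\in\partial f(y^+)$. Let $\delta=f(x)-\min\{f(y),f(y^+)\}$.

**4. Descent.** If $A\delta\ge1$, replace $x$ by the better of $y$ and $y^+$, and go to step 1.

**5. Deep cut.** If $\ell(\bar v)-f(x)\ge\beta\omega/4$, deposit $\ell$ with weight $\beta/(8\omega)$ and go to step 1.

**6. Weight increase.** If $\tau\beta A\omega\le4$, deposit $\ell$ with weight $\beta^2\tau A/4$ and go to step 1.

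**7. Matrix update.** Set $\gamma=g^+-g$, $\eta=\|\gamma\|_{H^{-1}}$, $\kappa=\beta/\eta$, and $p=\kappa\gamma$. Deposit

$$\bar\ell(u)=f(x)-\beta\eta+\tfrac12(g+g^+)^T(u-\bar v)$$

with weight $2\kappa$. If the deposit is not blocked, let $v$ be the new center and keep $\bar v$ as before. Insert $P(u)=p^T(u-v)$ into $\mathcal P$, so that $H:=H+pp^T$, and subtract the constant $|p^T(v-\bar v)|$ from $C$. In either case, go to step 1.

An *iteration* is one passage from step 1 back to step 1. It uses at most two evaluations, three solves with the same matrix $W$, and one rank-one change of $H$. If $H^{-1}$ is maintained by the Sherman–Morrison formula, handling the model takes $O(n^2+n|\mathcal P|)$ operations.

## 4. Global complexity

**ASSUMPTION 4.1.**

- **(A1)** The function $f$ is convex on $\mathcal X$ and has a minimizer $x^*$ there with $\|x_0-x^*\|\le R$.
- **(A2)** For some $M$, every $x\in\mathcal X^\circ$ and $g\in\partial f(x)$ satisfy $\|g\|\le M(1+\|x-x_0\|/R)$.
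- **(A3)** The starting pair is centered: $z_0\in\operatorname{int}\mathcal K^*$, $\|s(x_0)+\nabla F(z_0)\|^*_{z_0}\le1/6$, and $R\|J^Tz_0\|\le\nu$.

Condition (A2) covers both Lipschitz functions and functions with Lipschitz gradient. Condition (A3) is void without constraints. If $\mathcal X$ is bounded and $\mathcal X^\circ\neq\emptyset$, an approximate analytic center provides such a pair with $J^Tz_0=0$. Computing it does not involve $f$, and we do not count that work.

Our main result is the following.

**THEOREM 4.1.** *Let Assumption 4.1 and (2.2) hold, and let $\epsilon>0$. Let $k\in\{0,\dots,n\}$ be any index with $\tau^2R^2\lambda_{k+1}(f)\le\epsilon$, and put $K=k+1/\tau$. Then Algorithm 3.1 stops after at most*

$$c\,K\ln\!\big(K(1+MR/\epsilon)\big)$$

*iterations, where $c$ is an absolute constant. It evaluates $f$ only in $\mathcal X^\circ$ and returns $x\in\mathcal X^\circ$ with $f(x)-f^*\le\epsilon$.*

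The proof has three parts. We estimate the change of $\Theta$ in each iteration, bound the iterates, and bound the length of $\mathcal P$.

**LEMMA 4.2.** *The algorithm is well defined, evaluates $f$ only in $\mathcal X^\circ$, and preserves (I1)–(I3). The change of $\Theta$ in one iteration has the following lower bounds.*

| Iteration | Lower bound |
|---|---|
| step 4, or unblocked step 2 or 5 | $\beta^2/64$ |
| unblocked step 6 | $-2\beta^2$ |
| unblocked step 7 (an insertion) | $-33\beta^2$ |
| any blocked step (a retirement) | $45\beta^2$ |

*Proof.* The invariants hold initially, and $x_0\in\mathcal X^\circ$ by Lemma 2.1.

*Step 2.* Here $|d|=\beta/2$ and $G\ge\beta^2/2$. By Lemma 2.3, an unblocked step gains at least $\beta^2/4$.

*Step 3.* Now $|d^n|\le\beta$. By (2.7), both $r(\bar v)$ and $r(\bar v+h)$ have dual norm at most $2\beta$. So Lemma 2.1 applies to $y$ and $y^+$. From (2.6),

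$$g^Th=-\beta\omega,\qquad\|h\|_H\le\beta.\tag{4.1}$$

Let $\ell^+$ be the linearization of $f$ at $y^+$ with gradient $g^+$. We have $f(y)=(1-\tau)\ell(x)+\tau\ell(\bar v)$ and $\ell(x)\le f(x)$, and similarly for $y^+$. Therefore

$$\begin{aligned}-\delta&\le f(y)-f(x)\le\tau\big(\ell(\bar v)-f(x)\big),\\ -\delta&\le f(y^+)-f(x)\le\tau\big(\ell^+(\bar v+h)-f(x)\big).\end{aligned}\tag{4.2}$$

*Step 4.* The model and the invariants are unaffected. The term $-Af(x)$ increases by at least $1$. The new value of $D$ is at most $1/4$ and the old one is nonnegative. So $\Theta$ gains at least $3/4$.

*Step 5.* Here $|d|=\beta/8$ and $G\ge\beta^2/32$. An unblocked step gains at least $\beta^2/64$.

*Step 6.* The test in this step gives $|d|=\beta^2\tau A\omega/4\le\beta$. Since $A\delta<1$, (4.2) gives $G\ge-\beta^2A\delta/4\ge-\beta^2/4$. An unblocked step loses at most $2\beta^2$.

*Step 7.* The tests in steps 4–6 have failed, so

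$$\delta<1/A<\tau\beta\omega/4,\qquad \ell(\bar v)-f(x)<\beta\omega/4.\tag{4.3}$$

Convexity, (4.2), and (4.3) imply

$$\tau(g^+)^Th\ge f(y^+)-f(y)>-\tau\beta\omega/2 .$$

Together with (4.1), this gives

$$\beta\omega/2<\gamma^Th\le\beta\eta.\tag{4.4}$$

In particular $\eta>\omega/2>0$. Using (4.1)–(4.4) again,

$$\ell(\bar v)-f(x)\ge-\beta\omega/4\ge-\beta\eta,$$

$$\ell^+(\bar v)-f(x)\ge-\beta\omega/4-(g^+)^Th=3\beta\omega/4-\gamma^Th\ge-\beta\eta .$$

Thus $f(x)-\beta\eta+g^T(u-\bar v)$ and $f(x)-\beta\eta+(g^+)^T(u-\bar v)$ are both minorants of $f$. Taking their maximum and multiplying by $2\kappa$, we obtain

$$2\kappa\bar\ell(u)+|p^T(u-\bar v)|\le2\kappa f(u)\qquad(u\in\mathcal X).\tag{4.5}$$

So $\bar\ell$ is a minorant. Its deposit has $G=-2\beta^2$ and, by (2.6),

$$|d|=\kappa\,|d^t(2g+\gamma)|\le\kappa(2\omega+\eta)\le5\beta<1/2 .$$

Suppose that the deposit is not blocked. It then loses at most $27\beta^2$. The inserted function vanishes at the new center $v$, so (I1) and (I2) hold. Moreover,

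$$|P(u)|-|p^T(v-\bar v)|\le|p^T(u-\bar v)|.$$

Adding (4.5) to the inequality (I3) from before the deposit therefore gives (I3) after the insertion. In the norm of the old $H$, we have $\|p\|_{H^{-1}}=\beta$ and $\|v-\bar v\|_H\le5\beta+\beta$. So the constant subtracted from $C$ is at most $6\beta^2$, and the total loss is at most $33\beta^2$.

*Blocked steps.* Every dual step above has $G\ge-2\beta^2$ and $|d|\le5\beta$. By Lemma 2.3, a blocked step gains at least $1/2-27\beta^2=45\beta^2$. □

An insertion and the later retirement of the same function thus gain at least $12\beta^2$ together. Only the corrections still present in $H$ have to be paid for.

**LEMMA 4.3.** *The initial potential satisfies $\Theta_0\ge-1/\tau$. For $N\ge1$, all subgradients obtained in the first $N$ iterations have norm at most $5M\sqrt N$.*

*Proof.* By (2.2), $\tau\nu\le1/(9\tau)$ and $\tau\le1/3$. Initially, (A3) gives

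$$\|Ag_0+\tau J^Tz_0\|\le(1+\tau\nu)/R\le1/(\tau R).$$

By (B1) and (A3), $z_0^Ts(x_0)\le\nu+\sqrt\nu/6\le2\nu$. With Lemma 2.1 we get

$$\Theta_0\ge-\frac1{2\sigma\tau^2R^2}-2\tau\nu-\frac14\ge-\frac1\tau\Big(\frac12+\frac29+\frac1{12}\Big)\ge-\frac1\tau .$$

No iteration loses more than $33\beta^2<1/4$. So $\Theta\ge-1/\tau-N/4$ throughout the first $N$ iterations. On the other hand, (2.4) and $f(x)\ge f^*$ imply

$$\Theta\le\frac1{2\tau}-\frac\sigma2\|v-x^*\|^2 .$$

Hence $\|v-x^*\|^2\le R^2(3+\tau N/2)\le4NR^2$.

In step 3, $\|\Delta v^n\|$ and $\|h\|$ are at most $\beta/\sqrt\sigma\le R/12$. So $\bar v$ and $\bar v+h$ lie within $4R\sqrt N$ of $x_0$. Every evaluation point is a convex combination of such points and $x_0$. Now apply (A2). □

The next lemma is the only place where the curvature of $f$ enters.

**LEMMA 4.4.** *Under the hypotheses of Theorem 4.1, after $N\ge1$ iterations,*

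$$|\mathcal P|\le145\,k\Lambda+\epsilon A,\qquad\text{where }\ \Lambda=\ln\!\big(9N(1+MRA)^2\big).$$

*Proof.* Let $p_1,\dots,p_q$ be the gradients of the functions in $\mathcal P$, in order of insertion. Let $\kappa_j,\gamma_j,h_j$ be the quantities used when $p_j$ was inserted, and define

$$H_j=\sigma I+\sum_{i<j}p_ip_i^T .$$

At that time $p_1,\dots,p_{j-1}$ were all present, so the matrix then in use dominated $H_j$. The normalization in step 7 therefore gives $p_j^TH_j^{-1}p_j\ge\beta^2$. By the determinant formula for rank-one updates,

$$\ln\det(H/\sigma)\ge q\ln(1+\beta^2)\ge q/145.\tag{4.6}$$

For an upper bound, let $\Pi$ satisfy (2.3) with $\lambda=\lambda_{k+1}(f)$. Split $H/\sigma$ into blocks along $\ker\Pi$ and the range of $\Pi$. By Fischer's inequality, its determinant is at most the product of the determinants of the two diagonal blocks. Each insertion added $2\kappa_j$ to $A$, and $A$ never decreases. Thus $\sum_j\kappa_j\le A/2$.

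By Lemma 4.3, $\sum_j\|p_j\|\le5MA\sqrt N$. Every eigenvalue of $H/\sigma$ is therefore at most

$$1+25\tau N(MRA)^2\le e^\Lambda .$$

So the block on $\ker\Pi$, which has order $k$, has log-determinant at most $k\Lambda$.

For the other block, apply (2.3) to the points $y$ and $y^+$, and use (4.4):

$$\|\Pi p_j\|^2\le\kappa_j^2\lambda\tau\,\gamma_j^Th_j\le\kappa_j\lambda\tau\beta^2 .$$

Since $\ln\det(I+B)\le\operatorname{tr}B$ for $B\succeq0$, this block has log-determinant at most

$$\frac1\sigma\sum_j\|\Pi p_j\|^2\le\tfrac12\beta^2\tau^2R^2\lambda A\le\frac{\epsilon A}{288}.$$

Comparing the sum of the two bounds with (4.6) proves the lemma. □

*Proof of Theorem 4.1.* Lemmas 2.2 and 4.2 give the assertions on feasibility and accuracy. It remains to bound any $N\ge1$ for which the test in step 1 fails after $N$ iterations.

Among these iterations, let $N_r$ be the number of retirements, $N_a$ the number of unblocked steps 6, and $N_o$ the number in the first row of the table. With $q=|\mathcal P|$, there were $N_r+q$ insertions. So $N=2N_r+q+N_a+N_o$. Lemmas 4.2 and 4.3 yield

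$$\begin{aligned}\Theta&\ge-\frac1\tau+\beta^2\Big(12N_r-33q-2N_a+\frac{N_o}{64}\Big)\\&\ge-\frac1\tau+\frac{\beta^2N}{64}-34\beta^2(q+N_a).\end{aligned}$$

The failure of the test implies

$$\Theta\le\Phi(v)-Af(x)<\frac1{2\tau}-\epsilon A .$$

Since $34\beta^2\le1/4$, we conclude that

$$\frac N{9216}+\epsilon A\le\frac3{2\tau}+\frac{q+N_a}4.\tag{4.7}$$

The weight starts at $A\ge1/(MR)$, and each unblocked step 6 multiplies it by $1+\tau/576$. Hence

$$N_a\le\frac{577}\tau\ln(MRA)\le\frac{289}\tau\Lambda .$$

With Lemma 4.4, $q+N_a\le289K\Lambda+\epsilon A$. As $\Lambda>2$, inequality (4.7) becomes

$$\frac N{9216}+\frac34\epsilon A\le73K\Lambda .$$

Put $X=N+\epsilon A$ and $Y=1+MR/\epsilon$. Then $\Lambda\le3\ln(3XY)$, so

$$X\le c_1K\ln(3XY),\qquad c_1=3\cdot73\cdot9216 .$$

Using $\ln X\le\ln(2c_1K)+X/(2c_1K)$, we arrive at

$$N\le X\le2c_1K\ln(6c_1KY).$$

Because $K\ge3$, this is the asserted bound. □

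## 5. Consequences and optimality

### 5.1. Unknown spectrum

Algorithm 3.1 never uses $k$ or $\Pi$. Its stopping test is valid for every $\tau$ in (2.2), so $\tau$ can be found by repeated halving.

**COROLLARY 5.1.** *Under Assumption 4.1, and given only $(x_0,z_0)$, $R$, $M$, and $\epsilon$ besides the constraints and evaluations of $f$, one can compute $x\in\mathcal X^\circ$ with $f(x)-f^*\le\epsilon$ in*

$$O\Big(\bar K\ln\big(\bar K(1+MR/\epsilon)\big)\Big)$$

*iterations in total, where $\bar K=2+\sqrt\nu+S_\epsilon(f)$.*

*Proof.* For $i=0,1,\dots$, let $K_i=3\cdot2^i\max\{1,\sqrt\nu\}$. Run the algorithm with $\tau=1/K_i$ for at most $2cK_i\ln(2K_i(1+MR/\epsilon))$ iterations. Once $K_i\ge S_\epsilon(f)$, the index $k$ attaining (1.1) satisfies $k\le K_i$ and $\tau^2R^2\lambda_{k+1}(f)\le\epsilon$. That run stops, by Theorem 4.1. The budgets grow at least geometrically, so their sum has the order of the last one. □

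For example, if $\lambda_j(f)\le Lj^{-\alpha}$ for all $j$, with $\alpha\ge0$, then

$$S_\epsilon(f)\le2(LR^2/\epsilon)^{1/(2+\alpha)}.$$

If $f$ is $C^2$ and its Hessians are dominated by one unknown matrix of trace $T$, this gives $S_\epsilon(f)\le2(TR^2/\epsilon)^{1/3}$. In the second example of Section 2.2, the nonsmooth term adds only $k$ to $S_\epsilon$, although the method sees neither $U$ nor the two summands.

### 5.2. General convex functions

**COROLLARY 5.2.** *Let $f:\mathbb R^n\to\mathbb R$ satisfy (A1) and (A2), and put $\mathcal L=\ln((n+3)(1+MR/\epsilon))$. Algorithm 3.1 with $\tau=1/3$ finds $x$ with $f(x)-f^*\le\epsilon$ using $O(n\mathcal L)$ evaluations and $O(n^3\mathcal L^2)$ further arithmetic operations, square roots included.*

*Proof.* Apply Theorem 4.1 with $\nu=0$ and $k=n$. Here $W=H$, so each solve is a multiplication by the stored inverse. An iteration costs $O(n^2+n|\mathcal P|)$ operations, and $|\mathcal P|$ does not exceed the iteration count $O(n\mathcal L)$. □

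### 5.3. A lower bound for every spectrum

We use the classical lower bound for smooth convex minimization [14] (see [4] for a sharp form). It provides an absolute constant $c_0>0$ with the following property. Let $j\ge2t+3$, and consider any deterministic method that makes at most $t$ evaluations. Then there is a convex function on $\mathbb R^j$, with $L$-Lipschitz gradient and a minimizer within $R$ of the starting point, on which the error of the method is at least $c_0LR^2/(t+1)^2$.

**THEOREM 5.3.** *Let $L_1\ge\dots\ge L_n\ge L_{n+1}=0$ be finite, and let*

$$S=\min_{0\le k\le n}\big\{k+R\sqrt{L_{k+1}/\epsilon}\big\}.$$

*Consider the convex functions on $\mathbb R^n$ that satisfy $\lambda_i(f)\le L_i$ for all $i$ and have a minimizer within $R$ of $x_0$. If a deterministic method reaches accuracy $\epsilon$ on all of them with at most $t$ evaluations, then $t\ge c'S-2$, where $c'>0$ is an absolute constant.*

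*Proof.* We may assume $S>0$. Let $j=\lceil S/2\rceil$, so that $1\le j\le n$. Taking $k=j-1$ in the definition of $S$ gives $L_jR^2/\epsilon\ge S^2/4$.

A convex function of the first $j$ coordinates with $L_j$-Lipschitz gradient has $\lambda_i(f)\le L_j\le L_i$ for $i\le j$, and $\lambda_i(f)=0$ for $i>j$. So the method reaches accuracy $\epsilon$ on the whole $j$-dimensional class described above, with $L=L_j$.

If $2t+3>j$, then $t>S/4-3/2$. Otherwise $\epsilon\ge c_0L_jR^2/(t+1)^2$, and so $t+1\ge\sqrt{c_0}\,S/2$. □

The functions in Theorem 5.3 satisfy (A2) with $M=L_1R$. Corollary 5.1 and Theorem 5.3 therefore determine the deterministic evaluation complexity of every such class up to one logarithmic factor.

The results have the following limits. We do not prove that the term $\sqrt\nu$ is necessary; for linear $f$ it gives the classical interior-point bound. Nonconvex problems, which [18] allows, are not covered, and nonlinear constraints are covered only through a conic representation. Finally, the constant $c$ in our proof is large, and we have not studied rounding errors or practical performance.
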